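# Whittle Indexability of Age-Optimal Scheduling over Positively and Negatively Correlated Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many monitoring systems must keep information fresh over channels that they observe only by transmitting. We study the time-average age of information (AoI) over two-state Markov channels with this type of feedback. Wang et al. (2026) stated that the decoupled problem is Whittle indexable when the channel correlation is nonnegative, but their argument holds the value function fixed while the transmission charge varies. We prove indexability for every two-state channel with transition probabilities in $(0,1)$. This closes the gap and removes the assumption on the correlation. The extension holds even though the threshold structure in the belief can fail under negative correlation. For a fixed channel, we compute the exact indices of all states of age at most $\hat\delta$ in $O(\hat\delta^4)$ arithmetic operations, with no truncation error. For positively correlated channels, we also find the growth rate in the age of the index at each belief that follows a failure. This rate is at least twice that of the earlier closed-form approximation, and the ratio is unbounded over channels and beliefs.

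## I. Introduction

A controller that monitors many devices needs recent information from each of them. The AoI [3] measures this by the time since the newest delivered update was generated. When only a few devices can transmit at once, minimizing the total AoI is a restless multi-armed bandit problem. Whittle's approach [2] charges a price for each transmission and ranks the devices by the price at which idling becomes optimal. This ranking is well defined when the problem is *indexable*, so that a higher price never turns an idle state into a transmitting one.

Wang, Gan, Huang, Zhao, Xu and Chen [1] applied this approach to Gilbert–Elliott channels whose states are revealed only by transmissions. Their main theorem [1, Thm. 3] states indexability under nonnegative correlation. Its proof [1, Sec. V-D] starts from a state where both actions tie at a charge $W_1$. It then evaluates the actions at $W_2>W_1$ with the same value function and concludes that idling is better. However, the value function depends on the charge. The same step would apply to any restless bandit, including the non-indexable example in [2]. A proof must therefore control how the future costs of the two actions change with the charge.

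In this paper, we obtain this control for both signs of the correlation. Our contributions are as follows.

- We prove that the average-cost sub-problem is indexable for all transition probabilities in $(0,1)$ (Theorem 2). For negative correlation, the statement is new. For positive correlation, the statement is due to [1], and we give what is, to our knowledge, its first complete proof.
- We describe how optimal decisions depend on the age (Theorem 1). Under positive correlation, the gaps between retransmissions never increase. Under negative correlation, it is optimal to wait once and then transmit until success.
- We compute the index exactly by a finite algorithm (Theorem 3). Under positive correlation, we determine its large-age behavior at the beliefs that follow a failure and compare it with the Whittle-like index of [1] (Theorem 4).

Section II reviews earlier work, and Section III gives the model. Section IV states the results, whose longer proofs are in Section V. Section VI contains two examples, and Section VII concludes.

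## II. Related Work

### A. Scheduling for AoI Minimization

Index policies for the AoI over memoryless channels were developed in [4], and their asymptotic optimality was studied in [5]. General age costs were treated in [6], and together with random arrivals in [7]. In these models, a failed transmission says nothing about the next one, and an optimal single-device policy is described by one threshold. With channel memory, a whole sequence of retransmission times has to be optimized.

### B. Markov Channel

Yao, Bedewy and Shroff [8] proved a threshold structure in the belief for one device with a positively correlated channel, and [1] builds on their result. We do not use it. Liu and Zhao [9] proved indexability under either sign of correlation for the throughput objective, where the state is the belief alone. AoI indices under several models of channel knowledge appear in [10]. To our knowledge, those models do not include Markov channels observed only through transmissions.

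### C. Restless Multi-Armed Bandit

The derivative of an action gap with respect to the charge is, up to sign, the marginal work of Niño-Mora [11]. Our task is to bound it. Computing indices in increasing order is also a known idea [11]–[13]. Algorithm 1 uses that idea together with an exact reduction of our infinite state space to a finite set.

## III. System Model

We use the model of [1]. There are $M$ devices, and at most $K$ of them transmit a fresh update in each slot. The channels are independent Markov chains with states GOOD and BAD. A given channel stays GOOD with probability $\alpha\in(0,1)$ and stays BAD with probability $\beta\in(0,1)$. We impose no relation between $\alpha$ and $\beta$.

A transmission succeeds exactly when the channel is GOOD, and its outcome is the only observation of the channel. The age $\delta$ of a device becomes $1$ after a success and otherwise grows by one. The objective is the expected time-average sum of the ages.

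For a given device, put
$$p=1-\beta,\qquad \lambda=\alpha+\beta-1,\qquad \pi=\frac{p}{1-\lambda}.$$
Here $\lambda\in(-1,1)$ is the correlation, and $\pi$ is the stationary probability of GOOD. The belief $\theta$ is the conditional probability that the channel is GOOD. After $k$ unobserved slots it becomes $\mathcal T^k\theta=\pi+(\theta-\pi)\lambda^k$. We write
$$\varphi_k=\mathcal T^k0=\pi(1-\lambda^k),\qquad \psi_k=\mathcal T^k1,\qquad y_k=1-\psi_k=(1-\pi)(1-\lambda^k).$$

## IV. Whittle's Index Policy

### A. Decoupled Sub-problem

Lagrangian relaxation gives one sub-problem per device. Each slot costs the current age, and each transmission costs an additional $W\ge0$. The state space is
$$\mathcal S=\{(\delta,\psi_\delta):\delta\ge1\}\cup\{(\delta,\varphi_k):1\le k<\delta\}.$$

Before the next success, all observations are failures. A deterministic policy therefore follows a *schedule*, an increasing sequence of positive delays at which it transmits. Let $L$ be the delay of the first success, and let $N$ be the number of transmissions up to and including it. We consider schedules with $\mathbb E L^2<\infty$. Under $\mathbb E_\theta$, the channel at delay $0$ is GOOD with probability $\theta$. For real $t\ge0$, define
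$$g=\inf\frac{\mathbb E_1[L(L+1)/2+WN]}{\mathbb E_1L},\qquad U(t,\theta)=\inf\mathbb E_\theta\Big[\sum_{i=1}^L(t+i-g)+WN\Big],$$
where the infima are over schedules. Then $F(t)=U(t,0)$ is the remaining cost after a failure at age $t$. With $A(t,k)=\sum_{i=1}^k(t+i-g)$, we have
$$\begin{aligned}U(t,\theta)&=\min_{k\ge1}\{A(t,k)+W+(1-\mathcal T^k\theta)F(t+k)\}\\&=t+1-g+\min\{U(t+1,\mathcal T\theta),\ W+(1-\mathcal T\theta)F(t+1)\}.\end{aligned}\tag{1}$$

The cost of postponing a transmission by one slot is
$$\Gamma(t,\theta)=t+1-g+(1-\mathcal T\theta)F(t+1)-(1-\theta)F(t).$$
The gap between idling and transmitting is
$$G(t,\theta)=U(t,\theta)-W-(1-\theta)F(t)=\min_{d\ge1}G_d(t,\theta),\qquad G_d(t,\theta)=\sum_{i=0}^{d-1}\Gamma(t+i,\mathcal T^i\theta).\tag{2}$$

To *persist* means to transmit in every slot until success. Persisting after a failure at age $t$ costs
$$P(t)=(t-g+W+1/p)/p.$$
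Waiting until age $n$ and then persisting has average cost $c_n+\rho_nW$, where
$$c_n=\frac{n(n+1)/2+y_n(n+1/p)/p}{n+y_n/p},\qquad \rho_n=\frac{p+y_n}{np+y_n}.$$
Since $c_n\le n+1/p$ and $\rho_n\le2/(np)$, the choice $n=\lfloor\sqrt W\rfloor+1$ gives
$$g\le\bar g(W):=3(1+\sqrt W)/p.\tag{3}$$

**Lemma 1.** *The following hold for every channel.*

*(a) $U(0,1)=0$, $U(t,1)\ge t$, and $G(t,\theta)\ge\theta U(t,1)-W$. The function $F$ is concave, with slopes at least $1/p$.*

*(b) $F(t)=P(t)$ for $t\ge g+W/p$. The functions $g,F,U,G$ are continuous and piecewise affine in $W$, with finitely many pieces on bounded intervals.*

*(c) The optimal average cost is $g$. In the average-cost optimality equation, the value of idling minus the value of transmitting is $G$.*

*Proof.* (a) The ratio defining $g$ is at least $\mathbb E_1L/2$. Hence $\mathbb E_1L$ is bounded along a minimizing sequence, and $U(0,1)=0$. The cost of a schedule is affine in $t$, with slope $\mathbb E_\theta L\ge1$. For $\theta=0$, this slope is at least the mean time $1/p$ needed to reach GOOD. The cost is also affine in $\theta$, so $U(t,\theta)\ge(1-\theta)F(t)+\theta U(t,1)$.

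(b) For $t\ge g+W/p$, we have $U(t+1,1)\ge t+2-g$, and so $G(t+1,p)>0$. Thus $F(t)=t+1-g+W+\beta F(t+1)$. Iterating and using $0\le F\le P$ gives $F=P$. On bounded ranges of $t$ and $W$, the minimizing delays in (1) are bounded. Finitely many schedules therefore attain all the infima on such a range.

(c) Let $h(\delta,\theta)=\delta-g+\min\{U(\delta,\theta),W+(1-\theta)F(\delta)\}$. By (1), $h(\delta+1,\mathcal T\theta)=U(\delta,\theta)$ and $h(1,\alpha)=0$. Hence
$$g+h(\delta,\theta)=\delta+\min\{h(\delta+1,\mathcal T\theta),\ W+\theta h(1,\alpha)+(1-\theta)h(\delta+1,p)\}.$$
As $h$ is bounded below, a minimizing policy has average cost at most $g$. Any policy with finite average cost satisfies $\liminf_T\mathbb E\delta(T)/T=0$. Since $h=O(\delta)$, summing the equation over time shows that its cost is at least $g$. ∎

The *passive set* is $\mathcal P(W)=\{s\in\mathcal S:G(s)\le0\}$, and the other states are *active*. By Lemma 1(a), $\mathcal P(0)$ is empty, so we take $W>0$ below.

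**Lemma 2.** *Let $\ell_t=F(t+1)-F(t)$, $u_t=\Gamma(t,\pi)=t+1-g+(1-\pi)\ell_t$, and $v_t=-\Gamma(t,0)$. Then*
$$\pi\Gamma(t,\theta)=\theta u_t-(\pi-\theta)v_t,\qquad 0<v_t\le v_{t+1}\le W,\qquad u_{t+1}\le u_t+1.\tag{4}$$

*Proof.* The identity holds because $\Gamma$ is affine in $\theta$. By (1), $v_t=W+\min\{0,G(t+1,p)\}$, which lies in $(0,W]$ by Lemma 1(a). Finally, $\ell_t\ge\ell_{t+1}\ge1/p$. This gives the bound on $u_{t+1}$, as well as $v_{t+1}-v_t=\ell_t-1-\beta\ell_{t+1}\ge0$. ∎

### B. Structure of the Optimal Policy

**Theorem 1.** *(a) Let $\lambda>0$. The function*
$$\tau(t)=\frac{\pi v_t}{\max\{u_t,0\}+v_t}$$
*is nonincreasing, and a state with $\theta<\pi$ is passive if and only if $\theta\le\tau(\delta)$. After a failure at age $t$, it is optimal to transmit next after*
$$k(t)=\min\{k\ge1:\varphi_k\ge\tau(t+k)\}$$
*slots, and $k(t)-1\le k(t+1)\le k(t)$.*

*(b) Let $\lambda\le0$. From every state, it is optimal to wait for some number of slots and then persist. Consequently, $g=\min_n(c_n+\rho_nW)$, and $(\delta,\theta)$ is passive if and only if $\min_{d\ge1}H_d(\delta,\theta)\le0$, where*
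$$H_d(\delta,\theta)=A(\delta,d)+(1-\mathcal T^d\theta)P(\delta+d)-(1-\theta)P(\delta).$$

*Proof.* Both parts proceed downward from large ages, where persisting is optimal. Part (a) compares the schedules that follow failures at consecutive ages. Part (b) shows that a transmission followed by a pause can be postponed at no loss. See Sections V-A and V-B. ∎

### C. Indexability and Index Computation

**Definition 1.** The sub-problem is *indexable* if $\mathcal P(W)$ increases from $\emptyset$ to $\mathcal S$ as $W$ increases from $0$ to $\infty$. The *Whittle index* of $s$ is then $W(s)=\min\{W:s\in\mathcal P(W)\}$.

**Theorem 2.** *For all $\alpha,\beta\in(0,1)$, the sub-problem is indexable. Moreover, there is a constant $C=C(\alpha,\beta)$ such that $\theta\delta\le W(\delta,\theta)\le C\delta^2$ on $\mathcal S$.*

*Proof.* We show that $G(s)$ cannot leave zero upward as $W$ grows. For $\lambda>0$, the key is the bound $W\partial_WG\le G$, which Section V-C proves wherever such a crossing could occur. For $\lambda\le0$, Section V-D shows that a minimizing $H_d$ has negative right derivative in $W$. Section V-E proves the bounds on the index, which imply that every state eventually becomes passive. ∎

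The Whittle index policy, which schedules the $K$ devices with the largest indices, is thus defined for any mixture of such channels. To compute the indices, let $\theta_{\min}=\min\{\alpha,p\}$ and
$$\mathcal C(\bar W)=\{(\delta,\theta)\in\mathcal S:\ \delta\le\lceil\bar g(\bar W)\rceil+|\theta-\pi|\bar W/\theta_{\min}\}.$$

**Algorithm 1 (all indices up to $\bar W$).** Start with $\mathcal P=\emptyset$ and $W_0=0$.

1. For the policy that idles exactly on $\mathcal P$, compute the relative values as affine functions of $(g,W)$ by backward recursion in the age. Eliminate $g$ using $h(1,\alpha)=0$.
2. For each $s\in\mathcal C(\bar W)\setminus\mathcal P$, form the idle-minus-transmit gap under these values. It is affine in $W$.
3. Let $W_1$ be the least root above $W_0$ of these gaps. Stop if there is none or if $W_1>\bar W$.
4. Assign index $W_1$ to the states with this root and add them to $\mathcal P$. Set $W_0=W_1$ and return to step 1.

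**Theorem 3.** *Algorithm 1 returns exactly the states of index at most $\bar W$, together with their indices. For a fixed channel, running it with $\bar W=1,2,4,\ldots$ gives the indices of all states of age at most $\hat\delta$ in $O(\hat\delta^4)$ arithmetic operations.*

*Proof.* The set $\mathcal C(\bar W)$ contains $\mathcal P(\bar W)$ and has $O(1+\bar W)$ elements. Each pass takes linear time. See Section V-E. ∎

The method of [1] approximates the indices on a truncated model. Its cost is $O(\hat\delta^4)$ times the numbers of search steps and value iterations.

### D. Accuracy of the Whittle-Like Index

Put $e=(1-\theta)/p$ and
$$F_1(\delta,\theta)=\frac{\delta(\delta+1)/2+e(\delta+1/p)}{\delta+e},\qquad F_2(\delta,\theta)=\frac{1+e}{\delta+e}.$$
The Whittle-like index of [1] is
$$W_L(\delta,\theta)=\frac{F_1(\delta+1,\mathcal T\theta)-F_1(\delta,\theta)}{F_2(\delta,\theta)-F_2(\delta+1,\mathcal T\theta)}.$$

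**Theorem 4.** *Fix a channel with $\lambda>0$ and an integer $k\ge1$. As $\delta\to\infty$,*
$$\frac{W(\delta,\varphi_k)}{\delta}\to\sum_{i=1}^k(\lambda^{-i}-1),\qquad \frac{W_L(\delta,\varphi_k)}{\delta}\to\frac{\lambda^{-k}-1}{2}.$$
*The ratio of the first limit to the second is at least $2$, and it tends to $k+1$ as $\lambda\to1$.*

*Proof.* When $W$ is proportional to $\delta$, equally spaced retransmissions are optimal to leading order. See Section V-F. ∎

## V. Technical Proofs of Main Results

### A. Proof of Theorem 1(a)

We begin with an identity that will be applied to derivatives in both $t$ and $W$. Suppose that $k(t+1)\in\{k(t)-1,k(t)\}$ on a half-line of ages. Suppose also that, for a slot cost $x(\cdot)$ and a transmission cost $w$,
$$X(t)=\sum_{i=1}^{k(t)}x(t+i)+w+(1-\varphi_{k(t)})X(t+k(t)).\tag{5}$$
Put $\Gamma_X(t,\theta)=x(t+1)+(1-\mathcal T\theta)X(t+1)-(1-\theta)X(t)$.

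**Lemma 3.** *With $k=k(t)$ and $\nu=\mathcal T\theta-\theta$,*
$$\begin{aligned}\Gamma_X(t,\theta)={}&\theta x(t+1)-\nu\Big(\sum_{i=2}^kx(t+i)+w\Big)+(1-\alpha)(\theta-\varphi_{k-1})X(t+k)\\&+\mathbf 1\{k(t+1)=k\}\,(1-\mathcal T\theta)\,\Gamma_X(t+k,\varphi_{k-1}).\end{aligned}\tag{6}$$
*If $k=1$, then $\Gamma_X(t+k,\varphi_{k-1})=-w$. If $\theta\in[\varphi_{k-1},\pi]$, then $\nu\ge0$ and $\theta\ge(k-1)\nu$.*

*Proof.* For either value of $k(t+1)$, equation (5) gives
$$X(t+1)=\sum_{i=2}^kx(t+i)+w+(1-\varphi_{k-1})X(t+k)+\mathbf 1\{k(t+1)=k\}\,\Gamma_X(t+k,\varphi_{k-1}).$$
This proves the claim for $k=1$. To obtain (6), substitute this expression and (5) into $\Gamma_X$, and use
$$(1-\mathcal T\theta)(1-\varphi_{k-1})-(1-\theta)(1-\varphi_k)=(1-\alpha)(\theta-\varphi_{k-1}).$$
Finally, on $[\varphi_{k-1},\pi]$ we have $0\le\nu\le p\lambda^{k-1}$ and $\theta\ge p\sum_{i=0}^{k-2}\lambda^i$. ∎

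The function $\tau$ is continuous. By (4), for $\theta<\pi$ the sign of $\Gamma(t,\theta)$ is that of $\theta-\tau(t)$. For large $t$, Lemma 1(b) gives $v_t=W$ and $u_t=t+\text{const}$, so $\tau$ decreases to zero. Let $t_0\ge0$ be the least number such that $\tau$ is nonincreasing on $[t_0,\infty)$.

Consider $t\ge\max\{0,t_0-1\}$. For $\theta=0$, consecutive terms of the first minimum in (1) differ by $\Gamma(t+k,\varphi_k)$. Since $\varphi_k-\tau(t+k)$ increases in $k$, the delay $k(t)$ is optimal. By its definition, $k(\cdot)$ is nonincreasing and right-continuous, and $k(t+1)\ge k(t)-1$.

The right derivative $X=\partial_t^+F\ge0$ therefore satisfies (5) with $x\equiv1$ and $w=0$, and $\Gamma_X=\partial_t^+\Gamma$. Apply (6) repeatedly until the delay equals $1$. This is allowed because $\varphi_{k-1}\ge\varphi_{k(t+k)-1}$. We obtain
$$\partial_t^+\Gamma(t,\theta)\ge\theta-(k(t)-1)\nu\ge0\qquad\text{for }\theta\in[\varphi_{k(t)-1},\pi].\tag{7}$$

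Suppose that $t_0>0$. For $\max\{0,t_0-1\}\le t\le t_0$, the minimality of $k(t)$ gives $\varphi_{k(t)-1}<\tau(t_0)$. Only finitely many values $k(t)$ occur, so $\varphi_{k(t)-1}<\tau(t)$ on a left neighborhood of $t_0$.

At a point of this neighborhood with $u_t>0$, the number $\tau(t)$ is the zero of the increasing affine function $\Gamma(t,\cdot)$. Hence (7) gives $\partial_t^+\tau\le0$. At a point with $u_t\le0$, the function $\tau$ takes its maximum value $\pi$. In both cases its upper right derivative is nonpositive. So $\tau$ is nonincreasing on the neighborhood, which contradicts the choice of $t_0$.

Thus $t_0=0$. Let $\theta<\pi$. If $\theta\le\tau(\delta)$, then $G\le\Gamma\le0$. If $\theta>\tau(\delta)$, every summand in (2) is positive, so $G=\Gamma>0$. ∎

We record two consequences. First, $\tau(t)\ge\varphi_{k(t)-1}$ for all $t$. Second, (7) at $\theta=\pi$ shows that $u_t$ is strictly increasing.

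### B. Proof of Theorem 1(b)

For $\lambda\le0$, the map $\mathcal T$ sends $[0,1]$ into $[0,p]$. With $H_0=0$, we prove by downward induction on $\delta$ that, for $\theta\in[0,p]$,
$$\min\{U(\delta,\theta),W+(1-\theta)F(\delta)\}=W+(1-\theta)P(\delta)+\min_{d\ge0}H_d(\delta,\theta).\tag{8}$$
This holds for large $\delta$ by Lemma 1(b). If it holds at $\delta+1$, then (1) gives
$$U(\delta,\theta)=W+(1-\theta)P(\delta)+\min_{d\ge1}H_d(\delta,\theta),\qquad F(\delta)=P(\delta)+H,\tag{9}$$
where $H=\min_{d\ge0}H_d(\delta+1,p)$. If $H=0$, then (8) follows.

Otherwise, $H=H_d(\delta+1,p)<0$ for some $d\ge1$. It suffices to show that $H_d(\delta,\theta)\le(1-\theta)H$ on $[0,p]$. Both sides are affine, so we check the endpoints. Since
$$H_d(\delta+1,p)-H_d(\delta,p)=d+(p-\mathcal T^dp)/p>0,$$
we have $H_d(\delta,p)<H<(1-p)H$. At the other endpoint, the recursion $P(t)=t+1-g+W+\beta P(t+1)$ gives
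$$H-H_d(\delta,0)=\varphi_d\big[\delta+d+1-g+W+(1-\alpha)P(\delta+d+1)\big]\ge\varphi_d\,U(\delta+d,1)\ge0.$$
This proves (8), and the theorem follows from (8) and (9). ∎

### C. Monotonicity of the Passive Set for $\lambda>0$

All ages in this subsection are integers. Call $W>0$ *regular* if $g$ and every $F(t)$ are differentiable at $W$. By Lemma 1(b), a bounded interval contains only finitely many other charges. Fix a regular $W$, and put
$$\rho=g'(W),\qquad \bar c=g-\rho W,\qquad t^*=\min\{t\ge1:u_t\ge0\}.$$
Here $\rho=\mathbb E_1N/\mathbb E_1L>0$ for an optimal schedule, and $\bar c$ is its average age. By (4),
$$\Gamma(t,\psi_t)>0\qquad\text{for }t\ge t^*.\tag{10}$$
Let $n$ be an optimal first delay in (1) for $U(0,1)$. Consecutive terms of that minimum differ by $\Gamma(t,\psi_t)$, so $n\le t^*$.

For a parameter $\omega\ge0$, define
$$b=\bar c-\rho\omega,\qquad X=F-(W+\omega)\partial_WF.$$
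A differentiable minimum has the same derivative as any differentiable term that attains it. Hence $X$ satisfies (5) with $x(i)=i-b$ and $w=-\omega$. Using also $U(0,1)\equiv0$, we get
$$\Gamma_X=\Gamma-(W+\omega)\partial_W\Gamma,\qquad y_nX(n)=\omega+\sum_{i=1}^n(b-i).\tag{11}$$
The next lemma says that $\Gamma_X\ge0$ for a suitable choice of $\omega$ at each age.

**Lemma 4.** *The inequality*
$$(W+\omega_t)\,\partial_W\Gamma(t,\theta)\le\Gamma(t,\theta)\tag{12}$$
*holds in each of the following cases:*

*(a) $t\ge t^*$, $\theta\in[\varphi_{k(t)-1},\pi]$, and $\omega_t=\max\{(\bar c-t-1)/\rho,\ k(t)(k(t)-1)/2\}$;*

*(b) $n\le t<t^*$, $\theta=\psi_t$, and $\omega_t=\max\{(\bar c-t-1)/\rho,\ 0\}$.*

Within each case, $\omega_t$ is nonincreasing in $t$. The proof needs two more lemmas. The first limits how quickly the retransmission gaps can shrink.

**Lemma 5.** *Let $t\ge t^*$, $k=k(t)$, and $r\ge t+k$. Then*
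$$\sum_{i=r+1}^{r+k(r)}(i-t-1)\ge\frac{k(k-1)}2.$$

*Proof.* Put $j=k-1$, $q=k(r)$, and $m=r+q-t-j\ge q+1$. The sum equals $\Sigma=q(m+j)-q(q+1)/2$. If $2q\ge j$, then $\Sigma\ge qj+q\ge j(j+1)/2$. Assume from now on that $j\ge2q+1$, and write $[a]=1+\lambda+\dots+\lambda^{a-1}$.

Using the delay $k$ at age $t+1$ gives $\ell_t\le k+(1-\varphi_k)\ell_{t+k}$. Since $u_t\ge0$ and $\ell_{t+k}\ge1/p$,
$$u_{t+k}\ge k-(1-\pi)(\ell_t-\ell_{t+k})\ge\pi k+(1-\pi)[k]\ge[k].$$
Thus $u_{t+j}\ge[k]-1=\lambda[j]$. We also have $\Gamma(r+q,\varphi_q)\ge0>\Gamma(t+j,\varphi_j)$. By (4),
$$(\lambda^{-q}-1)(u_{t+j}+m)\ge v_{r+q}\ge v_{t+j}>(\lambda^{-j}-1)u_{t+j}.$$
With $a=j-q\ge2$, these bounds give
$$m>\frac{[j]}{[q]}\,\lambda^{1-a}[a].\tag{13}$$

If $j=3$, then $q=1$ and $m>(1+\lambda)^2/\lambda\ge4$, so $\Sigma=m+2\ge6$.

Let $j\ge4$. Since $\sinh z/z$ is increasing for $z>0$, we have $[j]/[q]\ge\lambda^{a/2}j/q$. The arithmetic–geometric mean inequality gives $[a]\ge[a-1]\ge(a-1)\lambda^{a/2-1}$. Hence (13) yields $qm\ge j(j-q-1)$, and
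$$\Sigma\ge j(j-1)-\frac{q(q+1)}2\ge j(j-1)-\frac{j^2-1}{8}\ge\frac{j(j+1)}2.\qquad∎$$

The second lemma transfers a bound from the belief reached by the optimal schedule to smaller beliefs. Fix $t$ and $\omega$. For $\vartheta\in[0,\pi)$, let
$$j(\vartheta)=\min\{j\ge0:\mathcal T^j\vartheta\ge\tau(t+1+j)\},\qquad e_j=\sum_{i=1}^jx(t+1+i)-\omega,$$
and put
$$Z(\vartheta)=e_j+(1-\mathcal T^j\vartheta)X(t+1+j),\qquad j=j(\vartheta).$$
By (5),
$$Z(\varphi_{t+1-r})=X(r)-\sum_{i=r+1}^{t+1}x(i)\qquad\text{if }r\le t+1\le r+k(r).\tag{14}$$

**Lemma 6.** *Assume that Lemma 4(a) holds at all ages at least $\max\{t+1,t^*\}$. Then $Z$ can only jump upward as $\vartheta$ decreases. Suppose further that $\sigma\ge0$, that $0\le\vartheta_0\le\vartheta_1<\pi$, and that $\tilde Z(\vartheta)=Z(\vartheta)+\sigma(\pi-\vartheta)$ satisfies*
$$\tilde Z(\vartheta_1)+\sigma(1-\pi)\lambda^{-j}\ge e_j\qquad\text{for }0\le j\le j(\vartheta_0).\tag{15}$$
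*Then $\tilde Z$ is nonincreasing on $[\vartheta_0,\vartheta_1]$, and $X(t+1+j)\ge-\sigma\lambda^{-j}$ for $j=j(\vartheta_0)$.*

*Proof.* The function $j(\cdot)$ is a nonincreasing, right-continuous step function. At a jump point, $\mathcal T^j\vartheta=\tau(r)<\pi$ with $r=t+1+j$, so $r\ge t^*$. As $\vartheta$ decreases through this point, $j$ grows by exactly one, because $\mathcal T\tau(r)>\tau(r+1)$. Therefore $Z$ changes by
$$\Gamma_X(r,\tau(r))=-(W+\omega)(\partial_W\Gamma)(r,\tau(r)).$$
This is nonnegative by Lemma 4(a), since $\Gamma(r,\tau(r))=0$ and $\tau(r)\ge\varphi_{k(r)-1}$.

On an interval where $j(\vartheta)=j$, we have
$$\tilde Z(\vartheta)+\sigma(1-\pi)\lambda^{-j}-e_j=(1-\mathcal T^j\vartheta)\big(X(t+1+j)+\sigma\lambda^{-j}\big).$$
If the left side is nonnegative at the right end of the interval, then the last factor is nonnegative, and $\tilde Z$ is nonincreasing on the interval. Start at $\vartheta_1$ and move left through the finitely many intervals. The value of $\tilde Z$ never falls below $\tilde Z(\vartheta_1)$, so (15) supplies the required sign on each of them. ∎

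*Proof of Lemma 4(a).* We use downward induction on $t$. Take $\omega=\omega_t$ and $k=k(t)$, so that $b\le t+1$. We show that the right side of (6) is nonnegative. Its first two terms add up to
$$\big(\theta-(k-1)\nu\big)(t+1-b)+\nu\big(\omega-k(k-1)/2\big)\ge0.$$

If $k=1$, its last term equals $(1-\mathcal T\theta)\omega\ge0$. If $k\ge2$ and $k(t+1)=k$, then $\Gamma(t+k,\varphi_{k-1})<0$. At this point the induction hypothesis gives
$$\partial_W\Gamma\le\frac{\Gamma}{W+\omega_{t+k}}\le\frac{\Gamma}{W+\omega_t},$$
so the last term is again nonnegative.

It remains to prove that $X(t+k)\ge0$. Suppose first that $\omega=k(k-1)/2$. Since $X$ grows at most linearly, we can iterate (5) to write $X(t+k)$ as a convergent positive combination of the quantities
$$\sum_{i=r+1}^{r+k(r)}(i-b)-\omega,\qquad r\ge t+k.$$
Each is nonnegative by Lemma 5. For all large $t$ we are in this case with $k=1$. No induction hypothesis is used there, so the induction starts.

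Otherwise, $b=t+1$ and $\omega>k(k-1)/2$. Consider the transmission ages $n,\ n+k(n),\ldots$ of the optimal schedule, and let $r$ be the last one not exceeding $t$. By (11), $X(n)\ge0$. Since $x(i)\le0$ for $i\le t+1$ and $w\le0$, equation (5) carries this sign forward to $X(r)$. By (14), $Z(\vartheta_1)\ge0$ for $\vartheta_1=\varphi_{t+1-r}\ge p$.

Now $j(p)=k-1$, and $e_j=j(j+1)/2-\omega\le0$ for $j\le k-1$. Lemma 6 with $\sigma=0$ and $\vartheta_0=p$ gives $X(t+k)\ge0$. ∎

*Proof of Lemma 4(b).* Take $\omega=\omega_t$. By (14),
$$\Gamma_X(t,\psi_t)=\psi_t\,x(t+1)+y_{t+1}Z(0)-y_tZ(p).\tag{16}$$
If $\bar c<t+1$, then $\omega=0$ and all slot costs after age $t$ are positive. Hence $X(r)\ge0$ for $r\ge t$. By the first part of Lemma 6, $Z$ is nonnegative and nonincreasing. Since $y_{t+1}\ge y_t$, expression (16) is nonnegative.

Now let $\bar c\ge t+1$, so that $b=t+1$. Put
$$m=2t+1-n,\qquad o=\frac{\pi}{1-\pi},\qquad \vartheta_1=\varphi_{t+1-n}.$$
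Since $\tau(n+k(n))<\pi$, we have $n+k(n)\ge t^*\ge t+1$. Thus (11), (14) and $1-\lambda^n\le n(1-\lambda)$ give
$$2Z(\vartheta_1)\ge t(t+1)+\frac{\psi_n}{y_n}\,nm\ge t(t+1)+\frac{om}{1-\lambda}.$$
Set $Y=Z(\vartheta_1)/(1-\lambda^m)$ and $\sigma=Y\lambda^t/\pi$, so that $\tilde Z(\vartheta_1)=Y$. Because $1-\lambda^m\le\min\{1,m(1-\lambda)\}$,
$$2Y\ge t(t+1)+\frac{o}{(1-\lambda)^2}.$$

To verify (15), it suffices to show that $2Y(1+\lambda^{t-j}/o)\ge j(j+1)$. This is clear for $j\le t$. For $j>t$, the Cauchy–Schwarz inequality gives
$$\sqrt{2Y(1+\lambda^{t-j}/o)}\ge\sqrt{t(t+1)}+\frac{\lambda^{-(j-t)/2}}{1-\lambda}\ge\sqrt{t(t+1)}+\frac{\mathrm e}{2}(j-t)\ge\sqrt{j(j+1)}.$$
The second step uses $\lambda^{-1}\ge \mathrm e^{1-\lambda}$ and $\mathrm e^z\ge \mathrm ez$. The third holds because $\sqrt{z(z+1)}$ has slope at most $3/\sqrt8<\mathrm e/2$ for $z\ge1$.

Lemma 6 with $\vartheta_0=0$ now gives $Z(0)\ge Y(1-\lambda^t)$ and $Z(p)\le Z(0)+\sigma p$. Therefore (16) is at least
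$$(y_{t+1}-y_t)Y(1-\lambda^t)-y_t\,Y\lambda^t(1-\lambda)=0.\qquad∎$$

*Conclusion for $\lambda>0$.* Suppose that $s=(\delta,\theta)$ is passive at one charge and active at a larger one. By Lemma 1, there are $W_0>0$ and $c>0$ such that $G(s)=c(W-W_0)$ just to the right of $W_0$. There $W\partial_WG>G>0$. We derive a contradiction at a regular $W$ close to $W_0$.

If $\theta<\pi$, then $G=\Gamma(\delta,\theta)$ near $W$, and $\theta>\tau(\delta)\ge\varphi_{k(\delta)-1}$. In particular, $\delta\ge t^*$. Lemma 4(a) gives $\partial_WG\le G/W$, a contradiction.

Let $\theta=\psi_\delta$. At $W_0$ we must have $u_\delta<0$, since otherwise (4) makes every summand in (2) positive. So $\delta<t^*$ when $W$ is close to $W_0$. Also $n\le\delta$, because $G(s)>0$ makes every first delay greater than $\delta$ worse than the delay $\delta$.

Choose $d$ with $G=G_d$. By (10), $\delta+d\le t^*$. The numbers $z_i=1/(W+\omega_{\delta+i})$, $0\le i<d$, are nondecreasing and at most $1/W$. All partial sums $G_i$ are positive. Lemma 4(b) and summation by parts give
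$$\partial_WG\le\sum_{i=0}^{d-1}z_i\,\Gamma(\delta+i,\psi_{\delta+i})=z_{d-1}G_d-\sum_{i=1}^{d-1}(z_i-z_{i-1})G_i\le\frac GW.$$
This is again a contradiction. ∎

### D. Monotonicity of the Passive Set for $\lambda\le0$

Fix $(\delta,\theta)\in\mathcal S$ and $W$, and let $d\ge1$ minimize $H_d(\delta,\theta)$. We show that $\partial_W^+H_d<0$. It follows that the continuous, piecewise affine function $\min_{d\ge1}H_d$ decreases in $W$. By Theorem 1(b), this proves the claim.

Choose $n$ with $g=c_n+\rho_nW$ at $W$ and on a right neighborhood of it. In this subsection, put
$$r=-\lambda,\qquad\varepsilon=\theta-\pi,\qquad x=\varepsilon(1-\lambda^d)/d,\qquad S=p+y_n.$$
We have $S\ge1$, because $\psi_n\le p$. Differentiation gives
$$\partial_W^+H_d=\frac{d\,[x(n-1)-S]}{np+y_n}.$$
Suppose, for a contradiction, that $x(n-1)\ge S$. Since $\theta\le p=\pi(1+r)$,
$$0<\varepsilon\le\pi r=\frac{pr}{1+r}<\frac p2,\qquad 0<x\le pr<r.$$
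In particular, $n\ge3$.

*Step 1: a lower bound from the optimality of $n$.* The bound $g\le c_1+W=1+(1-\pi)/p+W$ gives $P(1)>0$. Let $\Psi(m)=A(0,m)+W+y_mP(m)$. Then $\Psi(m)\ge0=\Psi(n)$, and for $m\ge2$,
$$\frac{\Psi(m)}{m-1}=\frac{(p+y_m)P(1)-1/p}{m-1}+\frac{y_m}{p}+\frac{m+2}{2}-g.$$
Let $m$ be the largest even number below $n$, so that $y_m\le y_n$. Comparing the expressions for $m$ and $n$ gives
$$SP(1)-1/p\ge(n-1)(m-1)/2.$$
Write $P=P(\delta)\ge P(1)$. Using $x(n-1)\ge S$ and $m\ge n-2$, we obtain
$$xP\ge\frac1{n-1}+\frac{m-1}2,\qquad x+x^2P\ge\frac S2.\tag{17}$$

*Step 2: upper bounds from the optimality of $d$.* We only need to treat a minimizer $d$ with $H_d=0$. Indeed, a state can leave the passive set only if $\min_{d\ge1}H_d$ leaves zero upward. **We therefore prove $\partial_W^+H_d<0$ only at such zeros.** This is narrower than the monotonicity of $\min_{d\ge1}H_d$ announced at the start of this subsection, which we neither prove nor need. It gives the full monotonicity of the passive set.

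So let $H_d=0$. Then $H_j/j\ge0=H_d/d$ for all $j\ge1$, where
$$\frac{H_j}{j}=\delta+\frac{j+1}{2}-g+\frac{1-\pi}{p}+\varepsilon\Big(\frac{1-\lambda^j}{j}P-\frac{\lambda^j}{p}\Big).\tag{18}$$

*Even $d$.* Comparing $j=2d$ with $j=d$ gives
$$x^2P\le\varepsilon+2\varepsilon xr^d/p\le\varepsilon+xr^2.$$
Also $x\le\varepsilon(1-r^2)/2$. Hence (17) gives $S\le\pi r(3-r^4)$. On the other hand, $S\ge1+\pi r-r^n$. Therefore
$$1-r^n\le\frac{r(2-r^4)}{1+r}<\frac34,$$
where the last step follows from $5r-4r^5\le2\sqrt2<3$. But $n\ge1/x\ge2/(1-r)$, so $r^n\le \mathrm e^{-2}<1/4$. This is a contradiction.

*Odd $d$.* Put $R=r^d$. Comparing $j=d+1$ with $j=d$ gives
$$\varepsilon P\,[1+R+dR(1+r)]\le d(d+1)/2.$$
The bracket is at least $(1+R)(1+dR)$, so
$$xP\le\frac{d+1}{2(1+dR)}.$$
If $d\ge3$, then
$$x+x^2P\le\varepsilon(1+R)\Big(\frac13+\frac{2}{3(1+3R)}\Big)=\varepsilon\,\frac{(1+R)^2}{1+3R}\le\varepsilon<\frac12,$$
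which contradicts (17). If $d=1$, then $xP\le1/(1+r)<1$. The first bound in (17) then forces $n=4$ and $xP\ge5/6$. But now $r>x\ge1/3$, so $xP<3/4$, a contradiction.

Thus $\min_{d\ge1}H_d$ has negative right derivative at each of its zeros. Once it is nonpositive, it remains nonpositive at all larger charges. ∎

### E. Index Bounds and Proof of Theorem 3

Lemma 1(a) gives $G(\delta,\theta)\ge\theta\delta-W$, which is the lower bound in Theorem 2.

For the upper bound, let $E=F$ if $\lambda>0$ and $E=P$ otherwise. We claim that $0\le E(t)\le P(t)$ for integers $t\ge1$. For $\lambda\le0$, this follows from $P(1)>0$. For $\lambda>0$, use downward induction: if $F\ge0$ at all later ages, then (1) gives $F(t)\ge U(t,1)\ge0$.

Choose $n$ with $A(0,n)+W+y_nE(n)=0$. Then $W/g\le n\le2g$. If $n>\delta$, postponing the transmission from age $\delta$ to age $n$ costs
$$A(\delta,n-\delta)+(1-\mathcal T^{n-\delta}\theta)E(n)-(1-\theta)E(\delta)\le\delta g-W+|\lambda|^{n-\delta}P(n).$$
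The left side is $G_{n-\delta}$ for $\lambda>0$ and $H_{n-\delta}$ for $\lambda\le0$. By (3), $g=O(\sqrt W)$, $n=\Omega(\sqrt W)$, and $P(n)=O(W)$ for $W\ge1$. So if $W\ge C\delta^2$ with $C$ large enough, then $n>\delta$ and the right side is negative. The state is then passive, which completes the proof of Theorem 2.

We turn to Theorem 3. All beliefs in $\mathcal S$ are at least $\theta_{\min}$, and $u_t\ge t+1-g$. If $W\le\bar W$ and $s\notin\mathcal C(\bar W)$, then (4) makes every summand in (2) positive. Hence $\mathcal P(W)\subseteq\mathcal C(\bar W)$.

There are $O(1+\bar W)$ states of age at most $\lceil\bar g(\bar W)\rceil$. Among the older states in $\mathcal C(\bar W)$, at most $|\lambda|^k\bar W/\theta_{\min}$ have belief $\varphi_k$, and at most $\bar W/\theta_{\min}$ have the form $(\delta,\psi_\delta)$. Thus both the size of $\mathcal C(\bar W)$ and its largest age are $O(1+\bar W)$.

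Suppose that a pass starts with $\mathcal P=\mathcal P(W_0)$. By Theorem 2, the passive set is constant from $W_0$ until the next index. The policy of step 1 is optimal on this interval. Its affine gaps therefore equal $G$ there, and by continuity also at the right endpoint. Hence steps 3 and 4 find the next index and all states that have it, or stop if it exceeds $\bar W$.

A pass needs only the values on $\mathcal C(\bar W)$ and the values $F(t)$ up to the largest age in that set. All other states transmit, and $F=P$ at larger ages. Each of the $O(1+\bar W)$ passes thus takes $O(1+\bar W)$ operations. Doubling $\bar W$ ends with $\bar W=O(\hat\delta^2)$, so the total is $O(\hat\delta^4)$. ∎

### F. Proof of Theorem 4

Let $W=w\delta$ with $w>0$ fixed, and put $f(w)=\min_{j\ge1}(j+w)/\varphi_j$. This function is strictly increasing. By (3), $g=O(\sqrt\delta)$.

Consider a schedule with gaps $j_1,j_2,\ldots$ after a failure, and let $s_i$ be the probability that its $i$th transmission occurs. Then
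$$\mathbb E_0[L+wN]=\sum_is_i(j_i+w)\ge f(w)\sum_is_i\varphi_{j_i}=f(w).$$
Equality holds when every gap equals a minimizing $j$. Hence $F(\delta)$ and $F(\delta+1)$ both lie between $(\delta-g)f(w)$ and $\delta f(w)+O(1)$ for large $\delta$. It follows that
$$\Gamma(\delta,\varphi_k)/\delta\to1-p\lambda^kf(w).$$

Put $w_k=\varphi_k/(p\lambda^k)-k=\sum_{i=1}^k(\lambda^{-i}-1)$. Concavity of the sequence $\varphi_j$ gives $\varphi_j\le p\lambda^k(j+w_k)$, with equality at $j=k$. So $f(w_k)=1/(p\lambda^k)$. By Theorem 1(a), for large $\delta$ the state $(\delta,\varphi_k)$ is active if $w<w_k$ and passive if $w>w_k$. Theorem 2 then gives the first limit.

For the second limit, note that
$$F_1=\frac{\delta+1+e}{2}+O(\delta^{-1}),\qquad F_2=\frac{1+e}{\delta}+O(\delta^{-2}).$$
Replacing $\varphi_k$ by $\varphi_{k+1}$ lowers $e$ by $\lambda^k$. The numerator of $W_L$ therefore tends to $(1-\lambda^k)/2$, and its denominator is asymptotic to $\lambda^k/\delta$. The statements about the ratio follow from the two formulas. ∎

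## VI. Numerical Examples

Our first example shows that the belief threshold of [1], [8] does not extend to negative correlation. Take $\alpha=\beta=0.05$ and $W=4.27$. For $n=1,\ldots,6$, the values of $c_n+\rho_nW$ are approximately
$$5.796,\quad3.811,\quad4.564,\quad3.817,\quad4.782,\quad4.492.$$
For $n\ge7$, we have $c_n\ge(n+1)/2\ge4$. By Theorem 1(b), $g\approx3.8106$ and $P(2)\approx3.6969$.

The two states of age $2$ have beliefs $0.905$ and $0.95$. Formula (18) gives
$$H_2(2,0.95)\approx-0.020,\qquad H_1(2,0.905)\approx2.94,\qquad H_2(2,0.905)\approx0.025,$$
and $H_d(2,0.905)>0.28\,d$ for $d\ge3$. Transmitting is thus strictly optimal at the lower belief, while idling is strictly optimal at the higher one. The sub-problem is nevertheless indexable by Theorem 2.

Our second example is the channel $\alpha=\beta=0.7$ used in the simulations of [1]. Theorem 4 gives the following limits.

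| $k$ | $\lim W(\delta,\varphi_k)/\delta$ | $\lim W_L(\delta,\varphi_k)/\delta$ |
|---|---|---|
| 1 | 1.5 | 0.75 |
| 2 | 6.75 | 2.625 |
| 3 | 21.375 | 7.3125 |

The ratio depends on $k$, so the two indices can rank states differently even when all channels are identical.

## VII. Conclusion

We have proved that average-AoI scheduling over a two-state Markov channel observed only through transmissions is indexable for all transition probabilities in $(0,1)$. We have also described the optimal retransmission pattern for each sign of the correlation and computed the index exactly. The proofs use the linearity of the age cost and the average-cost criterion. Nonlinear age penalties, discounted costs, and performance guarantees for the resulting multi-device policy are not addressed here.
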